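\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{A short proof that Retrace($\lambda$) is safe for control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Munos, Stepleton, Harutyunyan and Bellemare (2016) says that the control iterates of Retrace($\lambda$) and related operators converge to $Q^*$, whatever the behaviour policies. We derive it, with the same hypotheses and the same error bound, from one chain of inequalities. The proof needs (1) no manipulation of inverse matrices, (2) no contraction estimate for the multi-step operator, and (3) no separate argument for boundedness. We also revisit the online theorem of the same paper. It can fail when stepsizes adapt freely to each state-action pair. We give a self-contained proof when they are balanced across pairs, without assuming increasingly greedy policies.
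\end{abstract}

A return-based control algorithm looks many steps ahead along a policy that is chosen from the current Q-function. When that policy is poor, a long look-ahead can move the estimate away from $Q^*$, so the contraction argument for value iteration does not apply. \citet{munos} nevertheless showed, in their Theorem~2, that a large family of off-policy operators enjoys the error bound of value iteration, given a pessimistic start and increasingly greedy target policies. The family includes Retrace($\lambda$), and the behaviour policies are unrestricted. This control theorem is our subject.

Its original proof bounds the error from above, bounds it from below, shows that the Bellman residual stays non-negative, and finally shows that the iterates are bounded. We observe that \emph{the sign of the residual can be read off by comparing two one-line identities, and that it implies everything else}. The iterates increase, they stay below $Q^*$, and each step gains at least as much as a one-step backup. Arguing by monotonicity in this way is classical for modified policy iteration \citep{putermanshin}. Our contribution is to show how little it takes to do so for off-policy traces.

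The proof occupies a few lines of Section~\ref{sec:control} and relies only on the elementary formulas \eqref{eq:T}--\eqref{eq:rec}. To complete the picture we also treat the other two theorems of \citet{munos}, on policy evaluation and on online learning, and we keep their numbering. The online theorem needs a correction, which we explain in Section~\ref{sec:online}.

\section{Notation}

Fix a Markov Decision Process with finite state and action sets $\X$ and $\A$, transition probabilities $P$, reward $r$ and discount $\gamma\in[0,1)$. We allow $\sum_y P(y|x,a)<1$. The missing mass leads to a terminal state, where rewards and Q-values are zero. Q-functions are vectors indexed by $\X\times\A$. Inequalities between vectors or matrices hold entrywise, $e$ is the all-ones vector, $u^+=\max(u,0)$, and $\|\cdot\|$ is the supremum norm or the matrix norm it induces. For a policy $\pi$, let
\[
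P^\pi Q(x,a)=\sum_{y,b}P(y|x,a)\pi(b|y)Q(y,b),\qquad
\T^\pi Q=r+\gamma P^\pi Q,\qquad \T Q=\max_\pi\T^\pi Q .
\]
The fixed points of $\T^\pi$ and $\T$ are $Q^\pi$ and $Q^*$. If $\pi$ is greedy for $Q$, then $\T Q-\T Q'\le\gamma P^\pi(Q-Q')$ for every $Q'$, so
\begin{equation}\label{eq:T}
\T Q-\T Q'\le\gamma\|(Q-Q')^+\|\,e .
\end{equation}
Applying this to $Q-Q^*=(Q-\T Q)+(\T Q-\T Q^*)$ gives
\begin{equation}\label{eq:sub}
(1-\gamma)\|(Q-Q^*)^+\|\le\|(Q-\T Q)^+\| .
\end{equation}
In particular we have the textbook fact that $Q\le\T Q$ implies $Q\le Q^*$.

\section{Off-Policy Operators}

Start a trajectory at $(x_0,a_0)=(x,a)$ and draw the later actions from a behaviour policy $\mu$. For a target policy $\pi$, let $\delta_t=r(x_t,a_t)+\gamma\sum_b\pi(b|x_{t+1})Q(x_{t+1},b)-Q(x_t,a_t)$. The operator of \citet{munos} is
\begin{equation}\label{eq:R}
\R Q(x,a)=Q(x,a)+\E_\mu\Big[\sum_{t\ge0}\gamma^t c_1\cdots c_t\,\delta_t\Big],
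\end{equation}
where an empty product is $1$ and the trace $c_s$ is a function of the history up to $(x_s,a_s)$. We call the traces \emph{admissible} if $0\le c_s\le\pi(a_s|x_s)/\mu(a_s|x_s)$. For $\lambda\in[0,1]$, this covers importance sampling ($c=\pi/\mu$), Tree-backup \citep[$c=\lambda\pi$;][]{precup} and Retrace($\lambda$) ($c=\lambda\min(1,\pi/\mu)$).

The traces are \emph{Markovian} if $c_s=c(x_s,a_s)$. In that case put
\[
CQ(x,a)=\sum_{y,b}P(y|x,a)\mu(b|y)c(y,b)Q(y,b).
\]
Admissibility gives $0\le C\le P^\pi$, and the Markov property turns \eqref{eq:R} into
\begin{equation}\label{eq:series}
\R Q-Q=\sum_{t\ge0}(\gamma C)^t(\T^\pi Q-Q).
\end{equation}
Separating the term $t=0$, we get
\begin{equation}\label{eq:rec}
\R Q=\T^\pi Q+\gamma C(\R Q-Q).
\end{equation}

The following analyses of the control problem are the closest to ours.

\paragraph{Modified and $\lambda$-policy iteration.} With $\pi$ greedy and $C=\lambda P^\pi$, iterating $\R$ is the $\lambda$-policy iteration of \citet{ioffe}. Like modified policy iteration, it can be analyzed by trapping the iterates between value iteration and $Q^*$ \citep[see][Section~2.5]{abstractdp}. We borrow this idea.

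\paragraph{The original proof.} \citet{munos} work with the two matrices
\[
A=\gamma(I-\gamma C)^{-1}(P^\pi-C)\qquad\text{and}\qquad B=\gamma(P^\pi-C)(I-\gamma C)^{-1}.
\]
They bound the error from above through the row sums of $A$, and propagate the sign of the residual through $B$. The invariant $Q_k\le\T^{\pi_k}Q_k$ that we use is theirs, but neither matrix will appear. \citet{mint} adapt the residual argument to other Markovian trace operators, and also use the monotonicity of the iterates.

\paragraph{Trajectory-aware traces.} \citet[Theorem~5.3]{daley} state a control theorem for history-dependent traces and arbitrary $Q_0$, through two-sided matrix bounds on the error. Their error term is larger by a factor $1/(1-\gamma)$, so it does not recover Theorem~\ref{thm:control}. Moreover, we show in Section~\ref{sec:other} that their inequality does not hold for arbitrary $Q_0$.

\section{Analysis of Retrace($\lambda$)}

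The three theorems below are proved independently of each other. A reader interested only in the main theorem may go directly to Section~\ref{sec:control}.

\subsection{Policy Evaluation}

\begin{theorem}[\citealp{munos}]\label{thm:eval}
For admissible traces, Markovian or not, $\|\R Q-Q^\pi\|\le\gamma\|Q-Q^\pi\|$ for every $Q$. Hence $Q^\pi$ is the unique fixed point of $\R$.
\end{theorem}

We use the recursive form of the return, as \citet{acer} do for Retrace.

\begin{proof}
Fix $Q$. Let $m$ be the supremum of $\|\R Q-Q^\pi\|$ over all admissible traces. It is finite because $\E_\mu[c_1\cdots c_t]\le1$. Given the first transition, $c_2,c_3,\dots$ are admissible traces for the rest of the trajectory; call their operator $\R'$. Conditioning \eqref{eq:R} on that transition and subtracting $Q^\pi=\T^\pi Q^\pi$ gives
\[
(\R Q-Q^\pi)(x,a)=\gamma\sum_{y,b}P(y|x,a)\Big[(\pi-\mu c_1)(Q-Q^\pi)+\mu c_1(\R'Q-Q^\pi)\Big],
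\]
where the bracket is evaluated at $(x_1,a_1)=(y,b)$. The weights $\pi-\mu c_1$ and $\mu c_1$ are non-negative and add up to $\pi$. So $m\le\gamma\max(\|Q-Q^\pi\|,m)$, which forces $m\le\gamma\|Q-Q^\pi\|$.
\end{proof}

\subsection{Control}\label{sec:control}

Now the policies and the traces may change at each iteration. We write $\R_k$ and $C_k$ for the operators built from the target policy $\pi_k$, the behaviour policy $\mu_k$ and the traces of iteration $k$.

\begin{definition}[\citealp{munos}]
The policies $(\pi_k)$ are \emph{increasingly greedy} for $(Q_k)$ if $\T^{\pi_k}Q_{k+1}\le\T^{\pi_{k+1}}Q_{k+1}$ for all $k$.
\end{definition}

\begin{theorem}[Main theorem of \citealp{munos}]\label{thm:control}
Let $Q_{k+1}=\R_kQ_k$, with admissible Markovian traces and any behaviour policies $\mu_k$, possibly depending on the iterates. Suppose that $(\pi_k)$ is increasingly greedy for $(Q_k)$, that $\T^{\pi_k}Q_k\ge\T Q_k-\eps_k\|Q_k\|e$ for all $k$, and that $Q_0\le\T^{\pi_0}Q_0$. Then for all $k\ge0$,
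\begin{equation}\label{eq:bound}
\|Q_{k+1}-Q^*\|\le\gamma\|Q_k-Q^*\|+\eps_k\|Q_k\| .
\end{equation}
If $\eps_k\to0$, then $Q_k\to Q^*$.
\end{theorem}

\begin{proof}
Let $d_k=Q_{k+1}-Q_k$. By \eqref{eq:rec} and the definition of $\T^{\pi_k}$,
\[
Q_{k+1}=\T^{\pi_k}Q_k+\gamma C_kd_k,\qquad\qquad
\T^{\pi_k}Q_{k+1}=\T^{\pi_k}Q_k+\gamma P^{\pi_k}d_k .
\]
Suppose that $Q_k\le\T^{\pi_k}Q_k$, as is the case for $k=0$. Then $d_k\ge0$ by \eqref{eq:series}, so $0\le C_kd_k\le P^{\pi_k}d_k$. Together with increasing greediness, this gives
\begin{equation}\label{eq:chain}
Q_k\;\le\;\T^{\pi_k}Q_k\;\le\;Q_{k+1}\;\le\;\T^{\pi_k}Q_{k+1}\;\le\;\T^{\pi_{k+1}}Q_{k+1}.
\end{equation}
By induction, \eqref{eq:chain} holds for every $k$. In particular $Q_k\le\T Q_k$, so $Q_0\le Q_k\le Q^*$ for every $k$. Therefore
\[
0\;\le\;Q^*-Q_{k+1}\;\le\;Q^*-\T^{\pi_k}Q_k\;\le\;\T Q^*-\T Q_k+\eps_k\|Q_k\|e,
\]
and \eqref{eq:T} yields \eqref{eq:bound}. Finally, $(Q_k)$ is bounded and $\|Q_k-Q^*\|$ decreases to a limit $L$. If $\eps_k\to0$, then \eqref{eq:bound} gives $L\le\gamma L$, so $L=0$.
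\end{proof}

\begin{remark}
The chain \eqref{eq:chain} also controls the policies. Iterating $Q_k\le\T^{\pi_k}Q_k$ gives $Q_k\le Q^{\pi_k}\le Q^*$, and hence $\|Q^{\pi_k}-Q^*\|\le\|Q_k-Q^*\|$.
\end{remark}

\subsection{Online algorithms}\label{sec:online}

The online algorithm uses the Retrace($\lambda$) traces $c=\lambda\min(1,\pi_k/\mu_k)$. At iteration $k$ it samples one trajectory, which reaches the terminal state after $T_k$ steps. Let $\G_k$ be the information available before that trajectory is drawn. It determines $Q_k$, $\pi_k$, $\mu_k$, a greedy policy $g_k$ for $Q_k$, the law of the initial pair, and a stepsize $\alpha_k(z)\ge0$ for each state-action pair $z$. The every-visit update of \citet{munos} is
\begin{equation}\label{eq:online}
Q_{k+1}(z)=Q_k(z)+\alpha_k(z)G_k(z),\qquad
G_k(z)=\sum_{j:\,(x_j,a_j)=z}\ \sum_{t\ge j}\gamma^{t-j}c_{j+1}\cdots c_t\,\delta_t,
\end{equation}
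with $\delta_t$ computed from $Q_k$ and $\pi_k$. Let $D_k(z)$ be the expected number of visits to $z$, given $\G_k$.

\begin{theorem}\label{thm:online}
Let $Q_0$ be arbitrary, and suppose that almost surely, for every pair $z$:
\begin{enumerate}
\item[(i)] $\max_x\|\pi_k(\cdot|x)-g_k(\cdot|x)\|_1\to0$;
\item[(ii)] $\|P^{\pi_k}C_k-C_kP^{\pi_k}\|\to0$;
\item[(iii)] $\inf_kD_k(z)>0$ and $\sup_k\E[T_k^2\mid\G_k]<\infty$;
\item[(iv)] $\sum_k\alpha_k(z)=\infty$ and $\sum_k\alpha_k(z)^2<\infty$;
\item[(v)] $\alpha_k(z)D_k(z)=\beta_k\theta_k(z)$, where $\beta_k\ge0$ and $\theta_k$ are $\G_k$-measurable and $\theta_k(z)\to1$.
\end{enumerate}
Then the iterates \eqref{eq:online} converge to $Q^*$ almost surely.
\end{theorem}

The proof, in Appendix~\ref{app:online}, is an asymptotic version of the proof of Theorem~\ref{thm:control}.

Conditions (i)--(iv) are those of \citet[Theorem~3]{munos}. We read their moment condition as uniform in $k$, since they use it to bound the variance of the noise. They also assume increasingly greedy policies, which we do not need.

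The balance condition (v) is absent from their statement. Their proof, however, moves the stepsize through $\T^{\pi_k}$, using
\[
\T^{\pi_k}\big((1-\alpha)Q+\alpha Q'\big)=(1-\alpha)\T^{\pi_k}Q+\alpha\T^{\pi_k}Q'
\qquad\text{with }\alpha=\alpha_kD_k .
\]
This is valid for a scalar $\alpha$, but not in general for one that varies with $z$. If stepsizes may depend on the past, as is usual in asynchronous stochastic approximation, then (v) cannot simply be omitted.

\begin{proposition}\label{prop:counter}
There is an instance of \eqref{eq:online} with one non-terminal state, two actions and greedy target policies, in which (i)--(iv) hold almost surely and $\|Q_k-Q^*\|\ge3$ for all $k$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}.

\section{Discussion of the results}

\subsection{Where the simplification comes from}

Table~\ref{tab} compares the two proofs of Theorem~\ref{thm:control}. There are two savings. First, we follow the increment $Q_{k+1}-Q_k$ instead of deriving a recursion for the residual, so the invariant reduces to $C_k\le P^{\pi_k}$. Second, we establish the invariant before anything else. The upper bound on the error and the boundedness of the iterates then need no work. The omitted steps have not been moved elsewhere: the proof uses neither Theorem~\ref{thm:eval} nor any result on policy iteration.

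\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{munos} & Section~\ref{sec:control}\\
\midrule
Sign of the residual & recursion through $B_k$ & $C_kd_k\le P^{\pi_k}d_k$\\
Upper bound on the error & identity, signs and row sums for $A_k$ & $Q_k\le Q^*$\\
Lower bound on the error & resolvent expansion, optimal policy & $\T^{\pi_k}Q_k\le Q_{k+1}$\\
Boundedness & a further recursion for $\|Q_k\|$ & $Q_0\le Q_k\le Q^*$\\
\bottomrule
\end{tabular}
\caption{The four parts of the original proof, and what replaces each of them.}\label{tab}
\end{table}

\subsection{Other topics of discussion}\label{sec:other}

\paragraph{The pessimistic start.} Consider one state with two actions $\sa$ and $\sbb$, whose rewards are $1$ and $0$. Let $\gamma=9/10$, and let the trajectory continue with probability $5/6$ after either action, so that the effective discount is $3/4$. Writing $Q=(Q(\sa),Q(\sbb))$, we have $Q^*=(4,3)$, while always playing $\sbb$ has value $(1,0)$.

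Take $Q_0=(3,4)$, the greedy target policy, a uniform behaviour policy and $c=\pi/\mu$. Then $\eps_0=0$ and $C_0=P^{\pi_0}$, so $Q_1=Q^{\pi_0}=(1,0)$. The error grows from $1$ to $3$. Thus \eqref{eq:bound} needs a hypothesis on $Q_0$, and so does the inequality of \citet[Theorem~5.3]{daley}. This example concerns only the inequality, not eventual convergence.

\paragraph{Infinite action spaces.} The proof of Theorem~\ref{thm:control} uses \eqref{eq:T}, \eqref{eq:series} and the positivity of the operators $C_k$ and $P^{\pi_k}-C_k$. It therefore applies unchanged to bounded measurable Q-functions on a general action space, with suprema for maxima and densities for probabilities.

\paragraph{Watkins' Q($\lambda$).} The algorithm of \citet{watkins} is the case $\pi_k=g_k$ with $g_k$ deterministic. If $\mu_k$ gives the greedy action the same probability $q_k$ in every state, then $C_k=\lambda q_kP^{g_k}$, and (i) and (ii) hold. Theorem~\ref{thm:online} then gives convergence under (iii)--(v), although the behaviour policies need not become greedy. The instance in Proposition~\ref{prop:counter} is Watkins' Q($1$).

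\paragraph{Open questions.} We do not know whether (ii) can be removed when (v) holds. For initial-visit Monte Carlo control, \citet{oliviers} show that it is enough to balance the updates among the actions of each state. It would be useful to weaken (v) in the same way.

\paragraph{Conclusion.} Where the Bellman residual is non-negative, admissible Markovian traces gain at least as much as a one-step backup, and never enough to make the residual negative. This is why the control theorem holds for every behaviour policy.

\appendix

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}

We treat the residual first and the error second. This plan is due to \citet{tsi02}, and \citet{munos} follow it too. We measure everything against the running maximum
\[
M_k=1+\max_{j\le k}\|Q_j\|,
\]
a variant of the rescaling device of \citet{tsi94}. This lets us obtain boundedness and convergence together.

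We write $O(M_k)$ for a scalar or vector whose norm, divided by $M_k$, is almost surely bounded, and $o(M_k)$ when this ratio almost surely tends to $0$. A \emph{noise} is a sequence of $\G_{k+1}$-measurable vectors $w_k$ with $\E[w_k\mid\G_k]=0$ and $\E[\|w_k\|^2\mid\G_k]=O(M_k^2)$. By (iii), $D_k(z)$ is bounded away from $0$ and $\infty$. So (iv) and (v) give $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.

We use two standard facts. A series of martingale differences converges almost surely on the event that its conditional variances have a finite sum. Kronecker's lemma says that if $\sum_ky_k$ converges and $0<h_k\uparrow\infty$, then $\sum_{k\le n}h_ky_k=o(h_n)$.

\begin{lemma}\label{lem}
Let $(w_k)$ be a noise. If random vectors $X_k=O(M_k)$ satisfy
\[
X_{k+1}\le(1-\beta_k)X_k+\beta_k\big(\gamma\|X_k^+\|e+w_k+o(M_k)\big),
\]
then $\|X_k^+\|=o(M_k)$.
\end{lemma}

\begin{proof}
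The series $\sum_k\beta_kw_k/M_k$ converges almost surely. Fix a sample path on which it converges and the almost sure hypotheses hold. Let $L=\limsup_k\|X_k^+\|/M_k<\infty$ and let $\eta>0$. There is an $N$ such that, for $k\ge N$, we have $\beta_k<1$ and
\[
X_{k+1}\le(1-\beta_k)X_k+\beta_k(\gamma L+\eta)M_ke+\beta_kw_k .
\]
Put $b_n=\prod_{k=N}^{n-1}(1-\beta_k)^{-1}$. Then $b_n\uparrow\infty$ and $b_{k+1}\beta_k=b_{k+1}-b_k$. Multiply the inequality by $b_{k+1}$ and sum over $N\le k<n$. Since $M_k$ is non-decreasing,
\[
b_nX_n\le X_N+b_n(\gamma L+\eta)M_ne+\sum_{k=N}^{n-1}(b_{k+1}M_k)\,\frac{\beta_kw_k}{M_k}.
\]
The last sum is $o(b_nM_n)$ by Kronecker's lemma. Dividing by $b_nM_n$ gives $L\le\gamma L+\eta$. As $\eta$ is arbitrary, $L=0$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:online})]
Let $d_k=\R_kQ_k-Q_k$ and $u_k=Q_k-\T Q_k$. Both are $O(M_k)$. The Markov property at each visit gives $\E[G_k(z)\mid\G_k]=D_k(z)d_k(z)$. Since the traces are at most $1$, we have $|G_k(z)|\le T_k(\|r\|+2\|Q_k\|)/(1-\gamma)$. By (iii) and (v), $w_k(z)=\theta_k(z)\big(G_k(z)/D_k(z)-d_k(z)\big)$ is therefore a noise, and
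\begin{equation}\label{eq:sa}
Q_{k+1}=Q_k+\beta_k\big(d_k+w_k+o(M_k)\big).
\end{equation}
By (i), $\|P^{\pi_k}-P^{g_k}\|\to0$. Hence $\T^{\pi_k}Q_k-Q_k=-u_k+o(M_k)$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:d}
d_k=-u_k+\gamma C_kd_k+o(M_k).
\end{equation}

\medskip\noindent\textbf{Upper bound on $Q_k-\T Q_k$.}
Let $H_k=P^{\pi_k}-C_k$ and $v_k=-\gamma H_kd_k$. From $\T Q_{k+1}\ge\T^{g_k}Q_{k+1}$, followed by \eqref{eq:sa} and \eqref{eq:d}, we get
\begin{align*}
u_{k+1}&\le u_k+(I-\gamma P^{g_k})(Q_{k+1}-Q_k)\\
&=(1-\beta_k)u_k+\beta_k\big(v_k+(I-\gamma P^{g_k})w_k+o(M_k)\big),
\end{align*}
and $(I-\gamma P^{g_k})w_k$ is again a noise. To bound $v_k$, apply $-\gamma H_k$ to \eqref{eq:d} and use (ii) to exchange $H_k$ and $C_k$:
\[
v_k=\gamma H_ku_k+\gamma C_kv_k+o(M_k).
\]
The matrices $H_k$ and $C_k$ are non-negative and add up to $P^{\pi_k}$. So
\[
\|v_k^+\|\le\gamma\max(\|u_k^+\|,\|v_k^+\|)+o(M_k).
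\]
Whichever term attains the maximum, $\|v_k^+\|\le\gamma\|u_k^+\|+o(M_k)$. Lemma~\ref{lem} now gives $\|u_k^+\|=o(M_k)$.

\medskip\noindent\textbf{Upper bound on $Q_k-Q^*$.}
By \eqref{eq:sub}, $\|(Q_k-Q^*)^+\|=o(M_k)$.

\medskip\noindent\textbf{Lower bound on $Q_k-Q^*$.}
The negative part of $\T^{\pi_k}Q_k-Q_k$ is now known to be $o(M_k)$. By \eqref{eq:series}, so is the negative part of $d_k$, and then \eqref{eq:d} gives $-d_k\le u_k+o(M_k)$. For $X_k=Q^*-Q_k$ we have $u_k=-X_k+\T Q^*-\T Q_k$, so \eqref{eq:sa} yields
\[
X_{k+1}\le(1-\beta_k)X_k+\beta_k\big(\T Q^*-\T Q_k-w_k+o(M_k)\big).
\]
By \eqref{eq:T} and Lemma~\ref{lem}, $\|X_k^+\|=o(M_k)$.

\medskip\noindent\textbf{Conclusion.}
We have shown that $\|Q_k-Q^*\|=o(M_k)$. So almost surely there is an $N$ with $\|Q_k\|\le\|Q^*\|+M_k/2$ for all $k\ge N$. It follows that $M_k\le\max(M_N,\,1+\|Q^*\|+M_k/2)$ for all $k$. Thus $(M_k)$ is bounded, and $Q_k\to Q^*$.
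\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Unbalanced updates are known to defeat Monte Carlo control \citep[Example~5.12]{ndp}; see also \citet{wang22} and the single-state example in \citet[Appendix~A]{oliviers}. We adapt this mechanism to the every-visit update \eqref{eq:online}, in a form that can be solved exactly.

\begin{proof}
Use the two-action problem of Section~\ref{sec:other}, where $Q^*=(4,3)$. Take $\lambda=1$ and $Q_0=(1,0)$. Let $\pi_k=\mu_k=g_k$, with ties broken towards $\sa$, and draw the initial action uniformly. Then (i) and (ii) hold, since $C_k=P^{\pi_k}$. Condition (iii) holds because $D_k\ge1/2$ and $T_k$ is geometric. Greedy policies are also increasingly greedy. All traces equal $1$, so each inner sum in \eqref{eq:online} telescopes to the observed discounted return minus $Q_k(z)$.

Let $I_k$ be $1$ if trajectory $k$ starts with $\sbb$ and $0$ otherwise, and let $n_k=\sum_{j<k}I_j$. Choose
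\[
\alpha_k(\sbb)=\frac1{1+n_k},\qquad
\alpha_k(\sa)=\begin{cases}1/n&\text{if $k$ is the $n$th index with $g_k=\sbb$,}\\0&\text{if $g_k=\sa$.}\end{cases}
\]
When $g_k=\sbb$, the action $\sa$ can occur only at time $0$, and its return is then exactly $1$. When $g_k=\sa$, its value is not updated. Hence $Q_k(\sa)=1$ and $\|Q_k-Q^*\|\ge3$ for all $k$.

It remains to check (iv). It holds for $\sbb$ because $n_k/k\to1/2$ almost surely. It holds for $\sa$ provided that $g_k=\sbb$ infinitely often. Let $Y_k=\sum_{t=1}^{T_k-1}\gamma^t$. The pairs $(I_k,Y_k)$ are i.i.d., with $I_k$ independent of $Y_k$ and $\E Y_k=\sum_{t\ge1}(3/4)^t=3$. Whenever $g_k=\sa$, the update of $\sbb$ reads
\[
n_{k+1}Q_{k+1}(\sbb)=n_kQ_k(\sbb)+I_kY_k .
\]
On the event that $g_k=\sa$ for all large $k$, the strong law of large numbers therefore gives $Q_k(\sbb)\to3$ almost surely. But $g_k=\sa$ requires $Q_k(\sbb)\le Q_k(\sa)=1$. So this event has probability zero.
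\end{proof}

\end{document}
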